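\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Bouncing Greedy Algorithm for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We propose a randomized greedy algorithm for convex optimization over the
convex hull of an arbitrary compact dictionary in Euclidean $\R^d$. Like the
Rescaled Pure Greedy Algorithm, whose rate is $O(m^{1-q})$, it stores only
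$O(d)$ numbers. For an objective with smoothness of order $q\in[1,2]$, its
error after $m$ exact greedy steps is $O((d\ln^2m/m)^q)$ with probability at
least $9/10$, uniformly in the dictionary. Each step also solves a
minimization problem that does not involve the dictionary and is explicit for
least squares. A version that uses only gradients of the objective has
exponent $q-2/3$. The same method minimizes a $1$-Lipschitz convex function
over the unit ball to accuracy $\eps$, with probability at least $2/3$, using
$O(d\ln(d/\eps))$ bits of memory and $O(d^{3/2}\eps^{-1}\ln^{1/2}(d/\eps))$
first order queries. Thus, for $\eps$ well below $d^{-3/2}$, the $\eps^{-2}$
queries of gradient descent are not needed even with linear memory.

\medskip
\noindent
{\bf Key Words:} Greedy Algorithms, Convex Optimization, Rates of
Convergence, Limited Memory.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

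Greedy methods in convex optimization look for an approximate solution of
\begin{equation}\label{problem}
E^*:=\min_{x\in K}E(x),
\end{equation}
where the objective $E$ is convex and $K$ is described by a dictionary $\D$,
that is, a spanning set of unit vectors. Typically $K$ is the convex hull of
$\pm R\D$, and if $R$ is large enough then $E^*$ is the global minimum of $E$.
The dictionary is accessed only through the {\it greedy step}, which for a
given $w$ finds a $\varphi\in\D$ maximizing $|\lan w,\varphi\ran|$. The error
is measured against the number $m$ of such steps.

The known methods fall into two groups. Those in the first group remember the
selected elements. An example is the Chebyshev algorithm \cite{T},
$$
x_m:=\argmin_{x\in{\rm span}\{\varphi_1,\ldots,\varphi_m\}}E(x).
$$
For least squares in $\R^d$ it terminates after $d$ steps, and in a Hilbert
space it profits from the compactness of $\D$, see \cite{SX}. Cutting plane
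methods for the dual problem \cite{NOR} also profit from a finite dimension.
In $\R^d$, these methods store about $d^2$ numbers.

Methods in the second group keep only a few vectors. Among them are the
Frank--Wolfe and relaxed greedy algorithms \cite{J,T}, and the Rescaled Pure
Greedy Algorithm {\bf RPGA(co)} of Gao and Petrova \cite{GP} (see also
\cite{P}),
$$
\hat x_m:=x_{m-1}-\lambda_m\varphi_m,\qquad
x_m:=\argmin_{x\in{\rm span}\{\hat x_m\}}E(x).
$$
Their rate is $O(m^{1-q})$, where $q$ is the order of smoothness of $E$. In
Euclidean space, gradient sliding \cite{LZ,OS} gives $O(m^{-(3q-2)/4})$. For
$q=2$ both rates are $O(m^{-1})$, which is the best possible as long as
$m\le d/2$, see \cite{J}. However, the worst case error of the {\bf RPGA(co)}
is of order $m^{-1}$ already in $\R^3$, see Lemma \ref{example}. Faster rates
with few stored vectors are known under geometric assumptions, such as an
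interior solution \cite{GM,BLO}, a strongly convex $K$ \cite{GH}, or a special
polytope \cite{GMe}, and their constants depend on that geometry. One may
therefore suspect that $m^{-1}$ is the price for forgetting the selected
elements.

In this paper, we show that it is not. We introduce the randomized Bouncing
Greedy Algorithm {\bf BGA(co)}, which stores $O(d)$ numbers. For every compact
dictionary in Euclidean $\R^d$ and $1\le q\le 2$, its error after $m$ exact
greedy steps is, with probability at least $9/10$, at most
\begin{equation}\label{mainrate}
C\alpha R^q\left(\frac{d\ln^2m}{m}\right)^{q},
\end{equation}
where $\alpha$ is the smoothness constant of $E$ and $C$ is absolute. Each
greedy step is accompanied by the minimization of $E$ plus a linear function
over a ball, which for least squares is the rescaling of a vector. If only
gradients of $E$ are available, we obtain \eqref{mainrate} with the outer
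exponent $q$ replaced by $q-2/3$. For $q=2$, the dependence on $m$ thus
improves from $m^{-1}$ to $m^{-2}$ and to $m^{-4/3}$, up to logarithms.

The method also bears on a question of Woodworth and Srebro \cite{WS}, who
asked how many first order queries are needed to minimize a Lipschitz convex
function on the unit ball with limited memory. Gradient descent uses
$O(d\ln(d/\eps))$ bits and $O(\eps^{-2})$ queries. With so little memory, the
optimal query count of cutting plane methods is out of reach \cite{MSSV,CP}.
As far as we know, the exponent $2$ had been improved with this memory only
for $\eps\le d^{-\Omega(d)}$, see \cite{BZJ}. For the related feasibility
problem, with an arbitrary separation oracle, Blanchard \cite{B} proved that
it cannot be improved: if $\eps$ is a fixed negative power of $d$, even
randomized algorithms with $d^{1+o(1)}$ bits need $\eps^{-2+o(1)}$ queries. We
show that convex minimization is different. With the memory of gradient
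descent, a randomized algorithm needs only
$O(d^{3/2}\eps^{-1}\ln^{1/2}(d/\eps))$ queries.

Our algorithm moves the dual variable $w$ like a particle of constant speed
that bounces off the selected elements. This motion is not new. It is the
bouncy particle sampler of Peters and de With \cite{PW} and
Bouchard-C\^ot\'e, Vollmer and Doucet \cite{BVD}. It was used for simulated
annealing in \cite{Mo}, and its fast mixing for smooth convex potentials was
proved in \cite{LW}. We do not need it to mix. Our observation is that the
impulses of the bounces form an accuracy certificate in the sense of
\cite{NOR}, as soon as the velocity is roughly independent of the position. We
obtain this independence by summing the dissipation of entropy, a device used
for Langevin dynamics in \cite{BCESZ}. Recovering a primal solution from a
dual certificate follows \cite{NOR,CJN}, and the outer loop of the gradient
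version follows \cite{LZ,OS}.

Unlike those in \cite{GP}, our bounds depend on $d$. Up to logarithms and
large absolute constants, which we do not optimize, \eqref{mainrate} improves
on $m^{1-q}$ for $m>d^q$, and the gradient version does so for $m>d^{3q-2}$.
We do not claim that our exponents are optimal.

The paper is arranged as follows. Section \ref{prelim} contains the
assumptions and several auxiliary facts. In \S\ref{bounce}, we analyze the
bouncing particle. The {\bf BGA(co)} is presented in \S\ref{bga}, its gradient
version in \S\ref{grad}, and the result on Lipschitz functions in
\S\ref{memory}.

\section{Preliminaries}\label{prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes absolute
constants. The function $E:\R^d\to\R$ is convex, $E'(x)$ denotes a subgradient
at $x$, and $Q:=\{x:\|x\|\le2R\}$. In \S\ref{bga} and \S\ref{grad} we make two
assumptions.

\begin{itemize}
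\item {\bf Condition 0:} $K$ is a compact convex subset of
$\{x:\|x\|\le R\}$, and a greedy step at $w\in\R^d$ returns a point
$$
x(w)\in\argmax_{x\in K}\lan w,x\ran.
$$
\item {\bf Uniform Smoothness (US):} There are $\alpha>0$ and $1\le q\le2$
such that, for all $x\in Q$, all subgradients $E'(x)$, and $\|x'-x\|\le3R$,
$$
E(x')-E(x)-\lan E'(x),x'-x\ran\le\alpha\|x'-x\|^q.
$$
\end{itemize}

If $\D$ is a compact dictionary and $K$ is the convex hull of $\pm R\D$, then
$x(w)=R\,\sgn\{\lan w,\varphi\ran\}\varphi$, where $\varphi\in\D$ maximizes
$|\lan w,\varphi\ran|$ and $\sgn\{0\}:=1$. The case $q=1$ covers nonsmooth
Lipschitz functions. Whenever a maximizer, minimizer or subgradient is not
unique, it is selected by a fixed Borel rule.

By memory we mean working memory. As with the {\bf RPGA(co)}, the selected
elements and their weights may be written out, but they are never read again.
Except in Theorem \ref{lip}(ii), where we count bits, we use exact arithmetic
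and draw uniform, exponential and normal random numbers at unit cost.

Let $n\ge2$. We denote by $\sigma$ the uniform probability measure on the unit
sphere $S^{n-1}$, by $\omega_n$ the volume of the unit ball of $\R^n$, and by
$\KL$ the relative entropy. The first lemma is standard, see \cite{BLM}.

\begin{lemma}\label{kl}
The quantity $\KL(\pi\|\pi')$ is nonnegative and convex in $\pi$, and it does
not increase when the same Markov kernel is applied to $\pi$ and $\pi'$. For
every event $S$ and bounded function $\psi$,
$$
|\pi(S)-\pi'(S)|\le\sqrt{\tfrac12\KL(\pi\|\pi')},\qquad
\int\psi\,d\pi\le\KL(\pi\|\pi')+\ln\int e^\psi d\pi'.
$$
\end{lemma}

\begin{lemma}\label{maxent}
If $(u,v)\in\R^n\times S^{n-1}$ has a bounded density $f$ with respect to
$du\,d\sigma$ and $\Ex\|u\|\le s$, then $f\ln f$ is integrable and
$\int f\ln f\ge-\ln\omega_n-n\ln(es)$.
\end{lemma}

\begin{proof}
The relative entropy with respect to the density proportional to
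$e^{-n\|u\|/s}$ is finite and nonnegative, and
$\int e^{-n\|u\|/s}du=\omega_n n!(s/n)^n\le\omega_ns^n$.
\end{proof}

\begin{lemma}\label{sphere}
Let $v$ have law $\sigma$, let $z$ be a unit vector, and let
$s:=\sqrt n\lan v,z\ran$. Then $\Prob(s\ge1/2)\ge3/32$ and
$\ln\Ex e^{|s|}\le2$.
\end{lemma}

\begin{proof}
The variable $s$ is symmetric, $\Ex s^2=1$, and its even moments do not exceed
those of a standard normal variable. The Paley--Zygmund inequality gives
$\Prob(s^2\ge1/4)\ge(3/4)^2/3$. Also,
$\Ex e^{|s|}\le2\Ex\cosh s\le2\sqrt e$.
\end{proof}

Given distinct numbers $\eta_0,\ldots,\eta_{\ell-1}$, form a binary tree whose
root is the index of the smallest number, and whose two subtrees are formed in
the same way from the indices to its left and to its right. For independent
uniform $\eta_i$ this is a random binary search tree, and the following is
known \cite{D}.

\begin{lemma}\label{tree}
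The expected number of nodes on the longest path from the root of this tree is
at most $C\ln(2\ell)$.
\end{lemma}

Finally, we check that a small dimension does not help the {\bf RPGA(co)}. For
$E(x)=\|x-f\|^2$, with the standard step length \cite{P}, it selects the
$\varphi_k$ maximizing $|\lan f-x_{k-1},\varphi\ran|$ and sets
$$
\lambda_k=\lan x_{k-1}-f,\varphi_k\ran,\quad
\hat x_k=x_{k-1}-\lambda_k\varphi_k,\quad
t_k=\frac{\lan f,\hat x_k\ran}{\|\hat x_k\|^2},\quad x_k=t_k\hat x_k,
$$
starting from $x_0=0$.

\begin{lemma}\label{example}
For every $m\ge1$ there are a dictionary in $\R^3$ and an $f$ in its convex
hull for which this algorithm gives $\|x_m-f\|^2\ge1/(256m)$.
\end{lemma}

\begin{proof}
Let $h:=1/(4\sqrt m)$, let $\D$ consist of $(0,0,1)$ and
$(\pm\sqrt{1-h^2},h,0)$, and let $f:=(0,h/2,1/2)$. Then $x_1=(0,0,1/2)$. Step
$k$ lowers the squared error by at least $\lambda_k^2$, so
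$\sum_{k=2}^m|\lambda_k|\le h\sqrt m/2=1/8$. Since $f-x_k\perp x_k$, we have
$\|x_k\|\ge1/2$ for $k\ge1$, and for $2\le k\le m$,
$$
|t_k-1|=|\lambda_k\lan x_{k-1},\varphi_k\ran|/\|\hat x_k\|^2\le4|\lambda_k|.
$$
Hence the second coordinate of $x_m$ is at most $e^{1/2}h/8<h/4$, and
$\|x_m-f\|\ge h/4$.
\end{proof}

\section{The Bouncing Procedure}\label{bounce}

In this section, $W:\R^d\to\R$ is a convex function, and a {\it call} at $w$
returns a subgradient $g(w)$ with $\|g(w)\|\le G$. We are given a center $c$,
a radius $\rho$ and an accuracy $0<\eps\le G\rho$. We look for points $w_k$
and weights $\kappa_k\ge0$, $\sum_k\kappa_k=1$, such that
\begin{equation}\label{cert}
\sum_k\kappa_k\lan g(w_k),w_k-w\ran\le\eps
\quad\text{whenever }\|w-c\|\le\rho.
\end{equation}
Let $n:=d+1$, $A:=2^{18}$, and
$$
r:=\frac{4AnG\rho}{\eps},\qquad N:=2^{29}n\ln r,\qquad
T:=\lceil r\sqrt N\rceil,\qquad\theta:=\frac NT.
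$$
Since $r\ge2^{20}n$, we have $N\le r^2$, and therefore
\begin{equation}\label{param}
\theta\le1,\qquad \theta r^2\le T,\qquad r\le T\le r^2+1.
\end{equation}
We change the scale and add one coordinate. For $u=(u',u'')\in\R^d\times\R$,
let $w(u):=c+(\rho/r)u'$ and
$$
U(u):=\frac{An}{\eps}W(w(u))+\frac{|u''|}4,\qquad
a(u):=\left(\frac{g(w(u))}{4G},\frac{\sgn\{u''\}}4\right).
$$
Then $U$ is convex, $a(u)$ is a subgradient of $U$ at $u$, and
$1/4\le\|a(u)\|\le1/2$.

\medskip
\noindent{\bf BP($W,c,\rho,\eps$):}
\begin{itemize}
\item {\bf Start}: Draw $u_0$ uniformly from the unit ball of $\R^n$ and,
independently, $v_0$ from $\sigma$.
\item {\bf Step $k$}, $k=0,\ldots,T-1$: Let $w_k:=w(u_k)$ and $a_k:=a(u_k)$.
Draw independently $\eta_k$, uniform on $(0,1)$, and $\xi_k$, exponential with
mean $1$. Set
$$
\lambda_k:=
\begin{cases}
2\lan v_k,a_k\ran/\|a_k\|^2,&\text{if }\eta_k\le\lan v_k,a_k\ran
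\quad\text{(a {\it bounce})},\\
0,&\text{otherwise},
\end{cases}
$$
$$
\hat v_k:=v_k-\lambda_ka_k,\qquad u_{k+1}:=u_k+\xi_k\hat v_k.
$$
Toss an independent coin. With probability $\theta$ draw a new $v_{k+1}$ from
$\sigma$ (a {\it refreshment}), and otherwise set $v_{k+1}:=\hat v_k$.
\item {\bf Test}: Let $\Lambda:=\sum_k\lambda_k$. If $\Lambda>0$ and the
weights $\kappa_k:=\lambda_k/\Lambda$ satisfy
$$
\sum_k\kappa_k\lan g(w_k),w_k-c\ran+\rho\Big\|\sum_k\kappa_kg(w_k)\Big\|\le\eps,
$$
stop. Otherwise discard this trial and return to the Start.
\end{itemize}

The Test is equivalent to \eqref{cert}. It needs only running sums, and so
does any average with the weights $\kappa_k$. Observe that a bounce is a pure
greedy step of twice the usual length. It is a reflection, so $\|v_k\|=1$ for
all $k$. For this reason the term $\sum\lambda_k^2\|a_k\|^2$, which leads to
$\eps^{-2}$ in the analysis of the subgradient method, will not appear.

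\begin{theorem}\label{core}
Suppose that $W$ has a minimizer within distance $\rho$ of $c$ and that
$W(c)-\min W\le4\eps$. Then {\bf BP}$(W,c,\rho,\eps)$ stops almost surely, and
its points and weights satisfy \eqref{cert}. It can be carried out with $O(d)$
stored numbers, $O(d)$ arithmetic operations per call, and an expected number
of calls at most
$$
C\,\frac{dG\rho}{\eps}\,\ln^2\frac{2dG\rho}{\eps}.
$$
\end{theorem}

We first prove three lemmas about a single trial, under the assumptions of the
theorem. These assumptions imply that $U$ has a minimizer of norm at most $r$
and that $U(0)-\min U\le2^{20}n$.

For a law $\pi$ on $\R^n\times S^{n-1}$, let $\bar\pi$ be the product of its
first marginal with $\sigma$, and let $I(\pi):=\KL(\pi\|\bar\pi)$. We denote
by $\pi_k$ the law of $(u_k,v_k)$.

\begin{lemma}\label{entropy}
We have $\sum_{k=0}^{T-1}I(\pi_k)\le T/512$.
\end{lemma}

\begin{proof}
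Consider the measure $d\nu:=e^{-U(u)}du\,d\sigma$, which may be infinite. If
$\pi$ has density $f$ with respect to $du\,d\sigma$, and hence density
$h=e^Uf$ with respect to $\nu$, let
$$
F(\pi):=\int h\ln h\,d\nu=\int f\ln f\,du\,d\sigma+\int U\,d\pi .
$$
Then $F(\pi)=F(\bar\pi)+I(\pi)$.

Let $h$ be the $\nu$-density of $\pi_k$. The reflection $S_u$ in the
hyperplane $a(u)^\perp$ preserves $\sigma$ and changes the sign of
$\lan v,a(u)\ran$. Therefore, with $t_\pm:=\max\{\pm t,0\}$, the $\nu$-density
of $(u_k,\hat v_k)$ is
$$
\hat h(u,v)=\big(1-\lan v,a(u)\ran_+\big)h(u,v)+\lan v,a(u)\ran_-\,h(u,S_uv).
$$
The law $\tilde\pi_k$ of $(u_{k+1},\hat v_k)$ then has the $\nu$-density
$$
Ph(u,v):=\int_0^\infty e^{-\psi(\xi)}\,\hat h(u-\xi v,v)\,d\xi,\qquad
\psi(\xi):=\xi+U(u-\xi v)-U(u).
$$
The linear operator $P$ is positive and, since it describes the evolution of
densities, it preserves $\nu$-integrals. For $h=1$ we have
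$$
\hat h(u-\xi v,v)=1-\lan v,a(u-\xi v)\ran=\psi'(\xi)
$$
for almost every $\xi$. Since $\psi$ is Lipschitz, $\psi(0)=0$ and
$\psi(\xi)\ge\xi/2$, it follows that $P1=1$. The coin toss gives
$\pi_{k+1}=(1-\theta)\tilde\pi_k+\theta\overline{\tilde\pi_k}$.

Neither operation increases the supremum of the $\nu$-density, which is finite
for $\pi_0$. Moreover, $U$ is Lipschitz and bounded below, and
$\Ex\|u_k\|\le k+1$. By Lemma \ref{maxent}, all values of $F$ and $I$ in this
proof are finite.

Jensen's inequality gives $(Ph)\ln(Ph)\le P(h\ln h)$, and integrating we
obtain $F(\tilde\pi_k)\le F(\pi_k)$. The laws $\tilde\pi_k$ and $\pi_{k+1}$
have the same first marginal, and $I(\pi_{k+1})\le(1-\theta)I(\tilde\pi_k)$ by
convexity. Hence
\begin{equation}\label{dissip}
F(\pi_k)-F(\pi_{k+1})\ge I(\tilde\pi_k)-I(\pi_{k+1})\ge\theta I(\pi_{k+1}).
\end{equation}
Next, $I(\pi_0)=0$ and $F(\pi_0)\le-\ln\omega_n+U(0)+1/2$, while Lemma
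\ref{maxent} gives $F(\pi_T)\ge-\ln\omega_n-n\ln(e(T+1))+\min U$. We sum
\eqref{dissip} and, leaving some room for later use, find by \eqref{param}
that
\begin{equation}\label{budget}
\theta\sum_{k=0}^{T}I(\pi_k)\le2^{20}n+1+n\ln(e(T+2))
\le2^{20}n\ln r=\frac{\theta T}{512}.
\end{equation}
\end{proof}

\begin{lemma}\label{mass}
With probability at least $3/128$ we have $\Lambda\ge T/(256n)$. The expected
number of bounces is at most $2T/\sqrt n$.
\end{lemma}

\begin{proof}
Let $s_k:=\sqrt n\lan v_k,a_k\ran/\|a_k\|$, and let $J$ be the number of steps
with $s_k\ge1/2$. Since $a_k$ is a function of $u_k$, Lemma \ref{sphere}
applies to $s_k$ under $\bar\pi_k$. By Lemmas \ref{kl} and \ref{entropy} and
the Cauchy--Schwarz inequality,
$$
\Ex J\ge\frac{3T}{32}-\sum_k\sqrt{\tfrac12I(\pi_k)}\ge\frac T{16}.
$$
As $J\le T$, this gives $\Prob(J\ge T/32)\ge1/32$.

Let $b:=1/(8\sqrt n)$, and let $J'$ be the number of steps with $s_k\ge1/2$
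and $\eta_k\le b$. Since $1/4\le\|a_k\|\le1/2$, each such step is a bounce
with $\lambda_k\ge2/\sqrt n$. The variable $J'-bJ$ is a sum of martingale
differences, and its variance is at most $bT$. Since $bT\ge r\ge2^{19}$,
Chebyshev's inequality gives
$$
\Prob(J'-bJ<-bT/64)\le2^{12}/(bT)\le1/128.
$$
Thus, with probability at least $3/128$, we have $J'\ge bT/64$, and then
$\Lambda\ge2J'/\sqrt n\ge T/(256n)$.

Finally, Lemmas \ref{kl} and \ref{sphere} give $\Ex|s_k|\le I(\pi_k)+2$. The
probability of a bounce at Step $k$ is at most $\Ex|s_k|/(2\sqrt n)$, and we
sum over $k$.
\end{proof}

The third lemma is a discrete form of the virial identity of mechanics.

\begin{lemma}\label{virial}
The variable $Z:=\max_{\|z\|\le r}\sum_k\lambda_k\lan a_k,u_k-z\ran$ is
nonnegative, and $\Ex Z\le5T$.
\end{lemma}

\begin{proof}
If $z$ is a minimizer of $U$, every term of the sum is nonnegative, so
$Z\ge0$. Let
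$$
p_k:=v_k+\theta u_k,\qquad\zeta_k:=v_{k+1}-\hat v_k+\theta\xi_k\hat v_k,
$$
so that $p_{k+1}=p_k-\lambda_ka_k+\zeta_k$. Given the past up to the choice of
$\hat v_k$, the variables $\xi_k$ and $v_{k+1}$ are independent, and $v_{k+1}$
is a unit vector with mean $(1-\theta)\hat v_k$. Hence $\zeta_k$ has
conditional mean zero, and
$\Ex\|\zeta_k\|^2=1-(1-\theta)^2+\theta^2=2\theta$. Since $\Ex\|p_0\|^2\le2$,
\begin{equation}\label{momentum}
\Ex\Big\|\sum_k\lambda_ka_k\Big\|
=\Ex\Big\|p_0+\sum_k\zeta_k-p_T\Big\|\le\sqrt{2+2N}+\Ex\|p_T\|.
\end{equation}
For a fixed $z\in\R^n$, let
$$
V_k(z):=\lan u_k-z,v_k\ran+\frac\theta2\|u_k-z\|^2
=\frac{\|p_k-\theta z\|^2-1}{2\theta}.
$$
Expanding, we find that $V_{k+1}(z)-V_k(z)$ equals
$$
-\lambda_k\lan a_k,u_k-z\ran+\lan u_k-z,\zeta_k\ran
+\xi_k\lan\hat v_k,v_{k+1}\ran+\frac\theta2\xi_k^2 .
$$
The last three terms have expectations $0$, $1-\theta$ and $\theta$. Therefore
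\begin{equation}\label{vir}
\Ex\sum_k\lambda_k\lan a_k,u_k-z\ran=T+\Ex V_0(z)-\Ex V_T(z).
\end{equation}
Now $Z=\sum_k\lambda_k\lan a_k,u_k\ran+r\|\sum_k\lambda_ka_k\|$. We use
\eqref{vir} with $z=0$, \eqref{momentum} and \eqref{param} to derive
\begin{align*}
\Ex Z&\le T+\frac1\theta+\Ex\Big(r\|p_T\|-\frac{\|p_T\|^2}{2\theta}\Big)
+2r\sqrt N\\
&\le T+T+\frac{\theta r^2}2+2T\le5T.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
By Lemma \ref{virial}, $\Prob(Z>640T)\le1/128$. Together with Lemma
\ref{mass}, this shows that with probability at least $1/64$ we have
$\Lambda>0$ and $Z/\Lambda\le640\cdot256\,n\le An$. If $\|w-c\|\le\rho$, the
point $z:=((r/\rho)(w-c),0)$ has norm at most $r$, and
$$
\lan a_k,u_k-z\ran=\frac{An}\eps\lan g(w_k),w_k-w\ran+\frac{|u_k''|}4 .
$$
Hence $Z/\Lambda\le An$ implies \eqref{cert}. The trials are independent, so
the procedure stops almost surely, and its expected cost is at most $64$ times
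that of one trial.

It remains to carry out a trial with few calls. Steps without a bounce have
weight zero, and convexity allows us to skip most of them. We proceed in
blocks. At the beginning of a block, in the state $(u,v)$, we draw the numbers
$\eta_i,\xi_i$ and the coins for the next $n$ steps, which we index from $0$.
We keep the first $\ell\le n$ of these steps, cutting the list after the first
refreshment or at the end of the trial. Until a bounce occurs, the positions
are $z_i:=u+(\xi_0+\cdots+\xi_{i-1})v$. The numbers $b_i:=\lan v,a(z_i)\ran$
are nondecreasing because $U$ is convex, and the first bounce occurs at the
least $i$ with $\eta_i\le b_i$.

To find it, we maintain an interval of indices, initially
$\{0,\ldots,\ell-1\}$. While it is not empty, we take its index $i$ with the
smallest $\eta_i$ and compute $b_i$ by one call.
\begin{itemize}
\item If $\eta_i\le b_i$, we record $i$ and the result of the call in place of
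any earlier record, and remove all indices $j\ge i$.
\item If $\eta_i>b_i$, we remove all indices $j\le i$. None of them is a
bounce, since $\eta_j\ge\eta_i>b_i\ge b_j$.
\end{itemize}
The final record, if there is one, is the first bounce. The block ends with
that step, or after $\ell$ steps if there is no record. Its length is a
stopping time for the sequence of random draws, and the trajectory does not
depend on the later draws. We may therefore discard them without changing the
law of the trial.

The examined indices lie on a path from the root of the tree in Lemma
\ref{tree}. Given the past, a block thus uses at most $C\ln n$ calls on
average. It needs $O(n)$ stored numbers and $O(n)$ operations per call. Every
block but the last ends with a bounce or a refreshment, or has $n$ steps. By
Lemma \ref{mass}, the expected number of blocks is at most
$$
\frac{2T}{\sqrt n}+N+\frac Tn+1\le Cr\ln r .
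$$
Since $n\le r$, a trial uses at most $Cr\ln^2r$ calls on average, which is the
stated bound.
\end{proof}

\section{The Bouncing Greedy Algorithm for Convex Optimization}\label{bga}

We now apply the procedure to the dual of \eqref{problem}. For $w\in\R^d$, let
\begin{equation}\label{aux}
y(w)\in\argmin_{y\in Q}\{E(y)+\lan w,y\ran\}.
\end{equation}
This problem does not involve the dictionary. For $E(x)=\|x-f\|^2$, the point
$y(w)$ is $f-w/2$, rescaled to norm $2R$ if it lies outside $Q$. Define
\begin{equation}\label{dual}
W(w):=\max_{x\in K}\lan w,x\ran-\min_{y\in Q}\{E(y)+\lan w,y\ran\}+E^*.
\end{equation}
The function $W$ is convex, and $g(w):=x(w)-y(w)$ is a subgradient of norm at
most $G:=3R$. A call consists of one greedy step and one solution of
\eqref{aux}. The unknown number $E^*$ is not needed.

\medskip
\noindent{\bf BGA(co):}
\begin{itemize}
\item {\bf Stage $0$}: Set $c_0:=-E'(0)$ and $x_0:=x(c_0)$.
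\item {\bf Stage $j$}: With $\tau_j:=2^{-j}R$ and $\eps_j:=\alpha\tau_j^q$,
run {\bf BP}$(W,c_{j-1},6\eps_j/\tau_j,\eps_j)$. Using its points and weights,
set
$$
c_j:=\sum_k\kappa_kw_k,\qquad x_j:=\sum_k\kappa_kx(w_k),
$$
and go to Stage $j+1$.
\end{itemize}

The point $x_j\in K$ is a convex combination of selected elements. If $E$ is
differentiable and $y(w)$ is interior to $Q$, then $w=-E'(y(w))$, so these
elements are chosen by the rule of \cite{GP}, applied at auxiliary points. Our
main result is the following.

\begin{theorem}\label{main}
Let {\bf Condition 0} and the {\bf US} condition hold. The {\bf BGA(co)}
stores $O(d)$ numbers and uses, per greedy step, one solution of \eqref{aux}
and $O(d)$ arithmetic operations. Almost surely every stage ends, and
\begin{equation}\label{stage}
E(x_j)-E^*\le4\alpha R^q2^{-jq},\qquad W(c_j)\le\alpha R^q2^{-jq},
\qquad j\ge0.
\end{equation}
The expected number of greedy steps in Stages $0,\ldots,j$ is at most
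$$
m_j:=Cd\,2^j\ln^2(2^{j+1}d).
$$
In particular, for each $m\ge2$, the last output $x$ produced within $m$
greedy steps satisfies, with probability at least $9/10$,
$$
E(x)-E^*\le C\alpha R^q\left(\frac{d\ln^2m}m\right)^q.
$$
\end{theorem}

\begin{proof}
Let $x^*$ solve \eqref{problem}. By optimality, there is a subgradient
$E'(x^*)=:-w^*$ with $\lan w^*,x^*-x\ran\ge0$ for all $x\in K$. By convexity,
$$
B(y):=E(y)-E^*+\lan w^*,y-x^*\ran\ge0,\qquad y\in\R^d.
$$
At $w=w^*$ both extrema in \eqref{dual} are attained at $x^*$, so $W(w^*)=0$.
For any $w$ and $0\le\tau\le R$, we insert $x=x^*$ and $y=x^*-\tau z$ in
\eqref{dual}, where $z$ is a unit vector in the direction of $w-w^*$. The
{\bf US} condition at $x^*$ gives
\begin{equation}\label{growth}
W(w)\ge\tau\|w-w^*\|-\alpha\tau^q .
\end{equation}
In particular, $W\ge0$ and $w^*$ is a minimizer of $W$.

We prove \eqref{stage} by induction. At $w=c_0$ the minimum in \eqref{dual} is
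attained at $y=0$, and hence
$$
W(c_0)+\big(E(x_0)-E^*\big)=E(x_0)-E(0)-\lan E'(0),x_0\ran\le\alpha R^q.
$$
Both terms on the left are nonnegative, which settles $j=0$.

Let $j\ge1$. We have $W(c_{j-1})\le2^q\eps_j\le4\eps_j$, and \eqref{growth}
with $\tau=\tau_j$ gives $\|c_{j-1}-w^*\|\le5\eps_j/\tau_j$. Theorem
\ref{core} therefore applies, with $G\rho/\eps=18\cdot2^j$, and \eqref{cert}
holds for all $w$ with $\|w-w^*\|\le\eps_j/\tau_j$. By \eqref{dual},
$$
\lan g(w_k),w_k\ran=W(w_k)+E(y(w_k))-E^*.
$$
Let $y:=\sum_k\kappa_ky(w_k)\in Q$. By the convexity of $W$ and $E$,
\eqref{cert} yields
$$
W(c_j)+E(y)-E^*-\lan w,x_j-y\ran\le\eps_j .
$$
We maximize over $\|w-w^*\|\le\eps_j/\tau_j$ and obtain
\begin{equation}\label{four}
W(c_j)+B(y)+\lan w^*,x^*-x_j\ran+\frac{\eps_j}{\tau_j}\|x_j-y\|\le\eps_j .
\end{equation}
All four terms are nonnegative. Thus $W(c_j)\le\eps_j$ and
$\|x_j-y\|\le\tau_j$. Applying the {\bf US} condition at $y$ to the increments
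$\pm(x_j-y)$ gives
$$
B(x_j)\le B(x_j)+B(2y-x_j)\le2B(y)+2\alpha\tau_j^q=2B(y)+2\eps_j .
$$
Together with \eqref{four}, this shows that
$$
E(x_j)-E^*=B(x_j)+\lan w^*,x^*-x_j\ran\le4\eps_j,
$$
and \eqref{stage} is proved. The bounds on memory and work follow from Theorem
\ref{core} by summing over the stages.

For the last claim, we may assume that $m_j\ge2^{j+1}d$. Let $j$ be the
largest index with $10m_j\le m$. By Markov's inequality, Stage $j$ is finished
within $m$ greedy steps with probability at least $9/10$, and $m<10m_{j+1}$
gives $2^{-j}\le Cd\ln^2m/m$. If there is no such index, then $d\ln^2m/m$ is
bounded below by a positive absolute constant, and the claim follows from
\eqref{stage}, since Stage $0$ takes one greedy step.
\end{proof}

The exactness of the greedy step enters through the identity $P1=1$ in Lemma
\ref{entropy}, which requires $a$ to be a gradient field. We make no claim for
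weak greedy steps.

Theorem \ref{main} also lets us pass the rate $m^{-1/2}$ of \cite{P} for
sufficiently compact dictionaries in infinite dimensions. Let $P_d$ be the
projection onto the first $d$ coordinates of $\ell_2$.

\begin{corollary}
Let $\D\subset\ell_2$ be a compact dictionary with
$\|\varphi-P_d\varphi\|\le C_0d^{-s}$ for some $s>0$, all $\varphi\in\D$ and
all $d\ge1$, and let $f$ lie in the closed convex hull of $\pm\D$. With
$m\ge2$ greedy steps and $O(m^{1/(s+1)})$ stored numbers, one obtains a convex
combination $f_m$ of at most $m$ elements of $\pm\D$ such that, with
probability at least $9/10$,
$$
\|f-f_m\|\le C(1+C_0)\,m^{-\frac s{s+1}}\ln^2m .
$$
The exponent $s/(s+1)$ exceeds $1/2$ when $s>1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $d=\lceil m^{1/(s+1)}\rceil$,
$E(x)=\|x-P_df\|^2$, and $K$ the convex hull of $\pm P_d\D$. A greedy step for
$K$ is obtained from a greedy step for $\D$. Let $f_m$ be the combination of
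the selected elements of $\pm\D$ with the weights of the output. Then
$\|P_d(f-f_m)\|\le Cd\ln^2m/m$, and the remaining coordinates contribute at
most $2C_0d^{-s}$.
\end{proof}

\section{The Gradient Version of the Bouncing Greedy Algorithm}\label{grad}

In this section, we remove the need to solve \eqref{aux} for $E$. The
{\bf BGA(co)} is applied only to quadratic models of $E$, for which
\eqref{aux} is a projection onto the ball $Q$. Fix $j\ge0$, and let $k:=4^j$
and $\tau:=2^{-j}R$.

\medskip
\noindent{\bf GBGA(co)($j$):}
\begin{itemize}
\item {\bf Step $0$}: Set $X_0:=z_0:=x(0)\in K$.
\item {\bf Step $i$}, $i=1,\ldots,k$: With $\gamma_i:=2/(i+1)$ and
$\beta_i:=\alpha\gamma_i^{q-1}\tau^{q-2}$, let
$$
b_i:=(1-\gamma_i)X_{i-1}+\gamma_iz_{i-1},\qquad
E_i(x):=\lan E'(b_i),x\ran+\beta_i\|x-z_{i-1}\|^2 .
$$
Run Stages $0,\ldots,j$ of the {\bf BGA(co)} for $E_i$, whose smoothness
parameters are $\beta_i$ and $2$. Call its outputs $\hat x_i$ and $\hat c_i$,
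and set
$$
z_i:=\argmin_{y\in Q}\{E_i(y)+\lan\hat c_i,y\ran\},\qquad
X_i:=(1-\gamma_i)X_{i-1}+\gamma_i\hat x_i .
$$
\end{itemize}

\begin{theorem}\label{gradthm}
Let {\bf Condition 0} and the {\bf US} condition hold. The
{\bf GBGA(co)}$(j)$ stores $O(d)$ numbers, uses $O(d)$ arithmetic operations
per greedy step, and accesses $E$ only through $4^j$ subgradients. Its
expected number of greedy steps is at most $Cd\,8^j\ln^2(2^{j+1}d)$, and its
output $X_k\in K$ satisfies
$$
E(X_k)-E^*\le60\,\alpha R^q\,8^{-j(q-2/3)} .
$$
In particular, for each $m\ge2$, a suitable choice of $j$ gives within $m$
greedy steps, with probability at least $9/10$, an error at most
$C\alpha R^q(d\ln^2m/m)^{q-2/3}$.
\end{theorem}

\begin{proof}
The bounds on memory and work follow from Theorem \ref{main}. Let $x^*$ solve
\eqref{problem}, and let $e_i:=E(X_i)-E^*$ and $D_i:=\|z_i-x^*\|^2\le9R^2$.
Write $\Phi:=E_i+\lan\hat c_i,\cdot\ran$. Adding the two inequalities
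\eqref{stage} for $E_i$ gives
$$
E_i(\hat x_i)+\lan\hat c_i,x^*\ran-\Phi(z_i)\le5\beta_i\tau^2 .
$$
Since $z_i$ minimizes the quadratic $\Phi$ on $Q$, we have
$\Phi(z_i)\le\Phi(x^*)-\beta_iD_i$. Therefore
\begin{equation}\label{prox}
\lan E'(b_i),\hat x_i-x^*\ran+\beta_i\|\hat x_i-z_{i-1}\|^2
\le\beta_i(5\tau^2+D_{i-1}-D_i).
\end{equation}
Next, $b_i\in Q$, and $X_i-b_i=\gamma_i(\hat x_i-z_{i-1})$ has norm at most
$3R$. The {\bf US} condition and the convexity of $E$ give
$$
e_i\le(1-\gamma_i)e_{i-1}+\gamma_i\lan E'(b_i),\hat x_i-x^*\ran
+\alpha\gamma_i^q\|\hat x_i-z_{i-1}\|^q .
$$
We use the inequality $t^q\le\tau^{q-2}(\tau^2+t^2)$, $t\ge0$, and
\eqref{prox} to derive
$$
e_i\le(1-\gamma_i)e_{i-1}+\gamma_i\beta_i(6\tau^2+D_{i-1}-D_i).
$$
Multiply by $i(i+1)/2$ and sum over $i$. Since $i\beta_i$ is nondecreasing,
summation by parts yields
$$
\frac{k(k+1)}2e_k\le\sum_{i=1}^ki\beta_i(6\tau^2+D_{i-1}-D_i)
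\le k\beta_k(6k\tau^2+9R^2)=15k\beta_kR^2 .
$$
As $\beta_k\le2\alpha R^{q-2}k^{2-3q/2}$, we get
$e_k\le60\alpha R^qk^{1-3q/2}$, which is the stated bound. The last claim
follows from Markov's inequality as in Theorem \ref{main}. For small $m$ we
take $j=0$, which uses two greedy steps.
\end{proof}

\section{Lipschitz Convex Optimization with Linear Memory}\label{memory}

Finally, we apply the procedure directly to the objective. Let $\mathcal B$ be
the unit ball of $\R^d$. A {\it query} at $x\in\R^d$ returns $E(x)$ and
$E'(x)$. Following \cite{WS,MSSV}, we say that an algorithm uses $S$ bits of
memory if it carries at most $S$ bits from one query to the next. While it
prepares a query and processes the answer, it may compute freely and use fresh
random numbers.

\begin{theorem}\label{lip}
Let $E:\R^d\to\R$ be convex and $1$-Lipschitz, normalized so that
$|E(0)|\le1$, and let $0<\eps\le1/2$. A randomized algorithm finds
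$x\in\mathcal B$ with $E(x)\le\min_{\mathcal B}E+\eps$
\begin{itemize}
\item[(i)] almost surely, with $O(d)$ stored numbers and an expected number of
queries at most $Cd\,\eps^{-1}\ln^2(d/\eps)$;
\item[(ii)] with probability at least $2/3$, with $Cd\ln(d/\eps)$ bits of
memory and at most $Cd^{3/2}\eps^{-1}\ln^{1/2}(d/\eps)$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W:=E+{\rm dist}(\cdot,\mathcal B)$. One query gives the value of $W$ and
a subgradient of norm at most $G=2$. The projection onto $\mathcal B$ does not
increase $W$, so $\min W=\min_{\mathcal B}E$. Let $c_0:=0$ and
$\eps_j:=2^{-j}$, and let $L$ be the least index with $2\eps_L\le\eps$.

(i) For $j=1,\ldots,L$, run {\bf BP}$(W,c_{j-1},2,\eps_j)$, and let $c_j$ be
the projection of $\sum_k\kappa_kw_k$ onto $\mathcal B$. We have
$W(c_0)-\min W\le1$. By induction, Theorem \ref{core} applies at each stage,
because \eqref{cert} at a minimizer and convexity give
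$W(c_j)-\min W\le\eps_j$. It remains to sum the costs.

(ii) We use the same stages, but query at every step and round the state.
Consider one trial of Stage $j$, and let $\delta:=T^{-2}$. Divide $\R^n$ into
cubes of diameter $\delta$. Divide $S^{n-1}$ into at most $(Cn/\delta)^n$
cells of positive measure and diameter at most $\delta$, by projecting
radially a grid on the surface of $[-1,1]^n$. At the end of each step we keep
only the cube of $u$ and the cell of $v$. The next step begins by drawing
$u_{k+1}$ and $v_{k+1}$ independently and uniformly from them.

Assume that $c_{j-1}\in\mathcal B$ and $W(c_{j-1})-\min W\le4\eps_j$. We check
that the rounded trial still succeeds. Rounding replaces the density $f$ by
its averages over the products of cubes and cells. It therefore keeps the
densities bounded and does not increase $\int f\ln f$, and it changes $U$ by
at most $\delta/2$. It acts on $u$ and $v$ separately and preserves $\sigma$,
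so by Lemma \ref{kl} it does not increase $I$. Hence \eqref{dissip} becomes
$$
\theta I(\pi_{k+1})\le F(\pi_k)-F(\pi_{k+1})+\delta/2 .
$$
Since $T\delta\le1$ and $\Ex\max_k\|u_k\|\le T+2$, the estimate
\eqref{budget} remains valid. So does Lemma \ref{mass}, with the same proof.

Let $z$ be a minimizer of $U$ with $\|z\|\le r$. Rounding a state with
position $u$ changes $V_k(z)$ by at most $2\delta(1+\|u-z\|)$. This adds at
most $2\delta T(T+r+3)\le10$ to the right side of \eqref{vir}. Since
$\Ex V_0(z)\le\theta(1+r^2)/2$ and $V_T(z)\ge-1/(2\theta)$, we obtain
$$
\Ex\sum_k\lambda_k\big(U(u_k)-\min U\big)
\le\Ex\sum_k\lambda_k\lan a_k,u_k-z\ran\le5T .
$$
As in the proof of Theorem \ref{core}, with probability at least $1/64$ some
step has $U(u_k)-\min U\le An$, and hence $W(w_k)-\min W\le\eps_j$. We abandon
the trial if $\|u\|$ ever exceeds $256(T+2)$. By Markov's inequality for
$1+T\delta+\sum_k\xi_k$, this has probability at most $1/256$. Thus the trial
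finds such a $w_k$ with probability at least $1/128$.

In Stage $j$ we omit the Test and run $256(L-j+1)$ trials. We keep a record of
the query point whose value of $W$, rounded down to a multiple of $\eps_j/2$,
is smallest. Before storing this point, we project it onto $\mathcal B$ and
round its coordinates toward zero, moving it by at most $\eps_j/2$. The final
record is $c_j\in\mathcal B$. Except with probability $e^{-2(L-j+1)}$, it
satisfies
$$
W(c_j)-\min W\le2\eps_j=4\eps_{j+1},
$$
as the next stage requires. These probabilities sum to less than $1/3$, so
$c_L$ has accuracy $\eps$ with probability at least $2/3$.

The memory holds a cube within a bounded region, a cell, two rounded points, a
rounded value and several counters. Since $\ln T\le C\ln(d/\eps)$, they take
$Cd\ln(d/\eps)$ bits. A trial of Stage $j$ makes at most
$T\le Cd^{3/2}2^j\ln^{1/2}(d/\eps)$ queries, and
$\sum_{j\le L}(L-j+1)2^j\le C/\eps$. This completes the proof.
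\end{proof}

\end{document}
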